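# CONDITIONING AND ITERATED REGULARIZATION OF INCLUSION AND FIXED-POINT PROBLEMS WITH RANDOM DATA: DIMENSION-FREE BOUNDS IN EVERY NORM

Claude

*Autonomous unpublished manuscript*

Inclusions $y\in T(x)$, with $T$ m-accretive on a finite-dimensional normed space, are studied for a random right-hand side. Nonexpansive fixed-point problems are a special case. No conditioning or source condition is assumed, only that the problem is confined to a compact convex set of width $w$ relative to the law of $y$. The mean local condition number is shown to be at most $ew$. Iterated Tikhonov regularization, with a small first parameter divided by four at each step, is shown to converge with high probability, and from the first step, almost as if the problem were linearly conditioned with a constant of order $w$. The constants depend neither on the dimension nor on the norm. Consequences are an almost linear rate under arbitrary errors in the data, a smoothed complexity bound, and an extension to operators with a sufficiently small compact domain in Banach spaces with a monotone basis.

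*Keywords:* accretive operator, conditioning, fixed-point, regularization, smoothed analysis, 2-summing norm, well-posed.

*AMS subject classification:* 47H06, 47H09, 49K40, 65J20, 47B10.

## 1 Introduction

Lemaire [10] related well-posedness, conditioning and Tikhonov regularization for minimization, inclusion and fixed-point problems, and coupled regularization with iteration. In that theory conditioning is a hypothesis. The same is true of the classical rates: the proximal method is analysed under a Lipschitz condition on $T^{-1}$ ([16]), and iterated Tikhonov regularization under a source condition ([8]). Without such a hypothesis there is no uniform rate, even on the real line. We ask what conditioning and what rate a *typical* right-hand side provides.

Qualitative answers are known. A maximal monotone operator on a Euclidean space is differentiable almost everywhere ([13], see also [1]). In any finite-dimensional norm, if all translates of a nonexpansive mapping have a fixed point, then a generic translate has exactly one ([9]).

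Quantitative answers, in the sense of smoothed analysis ([17]), concern structured problems such as matrix games ([2]) and deterministic mean-payoff games ([4, 11, 12]). For general smooth mappings the smoothed complexity of finding a fixed point is exponential in the dimension ([5]).

We give an answer for all m-accretive operators in all finite-dimensional norms. It involves a single number $w$, which compares the set confining the problem with the spread of the data. The main result is Theorem 5.1. It implies that, for $K=38w/\delta$ and regularization parameters $r_k=4^{-k}/K$, the iterates satisfy
$$\|x_k-\bar x\|\le k^2Kr_k\,\|x_{k-1}-\bar x\|,\qquad k=1,2,\dots,$$
for all confined data outside a set of probability $\delta$. A factor of order $wr_k$ is unavoidable. Dimension-free constants are what allows us to reach non-Hilbertian spaces of infinite dimension.

Outside Hilbert spaces the complement of a resolvent need not be nonexpansive, and passing to a Euclidean norm may cost a power of the dimension. We avoid both difficulties through the inequality
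$$1+\pi_2(G)^2\le\det(I+G)^2$$
for the derivative $G$ of the solution mapping, where $\pi_2$ is the 2-summing norm. We have not met this inequality in the literature. The other ideas have known sources. Parametrizing the graph by a resolvent is due to Minty [14]. It is combined with the area formula in [1, 13], and with random tilts in [3]. Controlling a Jacobian by a trace and a quadratic norm is familiar from Ramer's theorem [15].

The plan is the following. Section 2 describes the problems and the random data. Section 3 proves the determinant inequality. Section 4 deduces almost sure well-posedness and the bound on the local condition number. Section 5 treats the coupling of iteration and regularization. Section 6 allows errors in the data and in the computation. Section 7 is devoted to infinite dimension.

## 2 Random data

Until section 7, $X$ is a real space of finite dimension $n$ with an arbitrary norm $\|\cdot\|$, dual norm $\|\cdot\|_\star$ and closed unit ball $\mathbb B$. Operators are identified with their graphs. An operator $T$ is *accretive* if
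$$\|x-x'\|\le\|x-x'+t(y-y')\|\qquad\forall (x,y),(x',y')\in T,\ \forall t\ge0,$$
and *m-accretive* if moreover $T+rI$ is onto for every $r>0$. A mapping is *coaccretive* if its inverse graph is accretive. We consider three classes of problems, each with datum $y\in X$.

**Inclusion.** Solve $y\in T(x)$, where $T$ is m-accretive.

**Fixed-point.** Solve $x=P(x)+y$, where $P:X\to X$ is nonexpansive. Here $T=I-P$.

**Minimization.** Minimize $f-\langle y,\cdot\rangle$, where the norm is Euclidean and $f$ is closed proper convex. Here $T=\partial f$.

It is enough to treat the first class. Put $M_r:=(T+rI)^{-1}$. This mapping is defined on $X$, coaccretive and $1/r$-Lipschitz, and
$$(x,y)\in T\iff x=M_r(y+rx).\tag{2.1}$$
It follows that $T$ is closed and that $M_r(z)$ is continuous in $(r,z)$. The point $M_r(y+ru)$ is the Tikhonov regularized solution with centre $u$. It is a nonexpansive function of $u$.

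Fix a compact convex set $C=-C$ and a starting point $x_0\in C$. We call $y$ **confined** if there is a closed convex set $C_y$ such that
$$x_0\in C_y\subset C,\qquad M_r(y+ru)\in C_y\quad\forall u\in C_y,\ \forall r>0 .$$
There are two main cases.

(a) If $\operatorname{dom}T\subset C$, every $y$ is confined, with $C_y=C$.

(b) If $x_0=0$ and $C=2R\mathbb B$, every $y$ having a solution $\bar x$ with $\|\bar x\|\le R$ is confined, with $C_y=\bar x+R\mathbb B$.

The datum is a random vector $Y$ with a lower semicontinuous density $p$. We say that $C$ has **width at most $w$**, where $w>0$, if
$$\int_X\tilde p(z)\,dz\le e,\qquad\text{where }\ \tilde p(z):=\sup_{u\in C/w}p(z+u).\tag{2.2}$$
Translating $Y$ does not affect this condition. Here are examples.

*Uniform law.* If $Y$ is uniform on an open ball of radius $\sigma$ and $C=R\mathbb B$, then $w=nR/\sigma$ works, because $(1+1/n)^n\le e$.

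*Laplace law.* If $p(y)$ is proportional to $\exp(-\sum_i|y^i|/\sigma_i)$, where $y^i$ are the coordinates in some basis, then $w=\sup_{u\in C}\sum_i|u^i|/\sigma_i$ works, because $\tilde p\le ep$.

*Gaussian law.* If $Y$ is standard Gaussian for some scalar product, not necessarily related to the norm, then the Gaussian width $w=\mathbb E\sup_{u\in C}\langle u,Y\rangle$ works. This follows from Vitale's inequality ([19]), valid for compact $A$:
$$\mathbb E\exp\sup_{u\in A}\big(\langle u,Y\rangle-\tfrac12\langle u,u\rangle\big)\le\exp\mathbb E\sup_{u\in A}\langle u,Y\rangle .$$

In sections 4 to 6, $T$ is m-accretive and (2.2) is assumed. We use Rademacher's theorem and the area formula for Lipschitz mappings freely ([7]).

## 3 A determinant inequality

For a linear mapping $G:X\to X$, the 2-summing norm $\pi_2(G)$ is the least $c\ge0$ such that, for every finite family $\{h_a\}$ in $X$,
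$$\sum_a\|Gh_a\|^2\le c^2\sup_{\|f\|_\star\le1}\sum_af(h_a)^2 .$$
It is a norm and has the following standard properties ([6, 18]):
$$\|G\|\le\pi_2(G),\qquad \pi_2(UGV)\le\|U\|\,\pi_2(G)\,\|V\|,\qquad|\operatorname{tr}(G_1G_2)|\le\pi_2(G_1)\,\pi_2(G_2).\tag{3.1}$$

**Proposition 3.1** *If $G$ is linear and coaccretive, then $\operatorname{tr}G\ge0$ and*
$$\det(I+G)\ge\big(1+\pi_2(G)^2\big)^{1/2}.$$

**Proof.** The hypothesis reads
$$\|Gh\|\le\|Gh+th\|\qquad\forall h\in X,\ \forall t\ge0.\tag{3.2}$$

(i) Suppose that $G$ is invertible and let $A:=G^{-1}$. Then $\|(I+tA)^{-1}\|\le1$, so $e^{-tA}=\lim_m(I+tA/m)^{-m}$ has norm at most $1$ for $t\ge0$. The eigenvalues of $A$, and hence those of $G$, have nonnegative real parts. Thus $\operatorname{tr}G\ge0$ and $\det(I+G)>0$.

Identify $X$ with $\mathbb R^n$. Let $\{h_a\}$ satisfy $\sum_af(h_a)^2\le\|f\|_\star^2$ for all $f$. By adding small vectors and rescaling, we see that it suffices to consider families spanning $X$. Put
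$$H:=\sum_ah_ah_a^{\top},\qquad Q:=\int_0^\infty e^{-t}\,e^{-tA}He^{-tA^{\top}}dt .$$
The matrix $Q$ is positive definite, and
$$f^{\top}Qf=\int_0^\infty e^{-t}\sum_af(e^{-tA}h_a)^2\,dt\le\|f\|_\star^2 .$$
Since $f(v)^2\le(f^{\top}Qf)(v^{\top}Q^{-1}v)$, we obtain
$$\|v\|^2\le v^{\top}Q^{-1}v\qquad\forall v\in X.\tag{3.3}$$
Integrating the derivative of the integrand defining $Q$ gives the Lyapunov equation $Q+AQ+QA^{\top}=H$. Multiply it by $G$ on the left and by $G^\top$ on the right, and add $Q$:
$$(I+G)\,Q\,(I+G)^{\top}=Q+GHG^{\top}.$$
For a positive semidefinite matrix $S$ we have $\det(I+S)\ge1+\operatorname{tr}S$. Hence, by (3.3),
$$\det(I+G)^2=\det\big(I+Q^{-1/2}GHG^{\top}Q^{-1/2}\big)\ge1+\sum_a(Gh_a)^{\top}Q^{-1}Gh_a\ge1+\sum_a\|Gh_a\|^2 .$$
Taking the supremum over the families gives the result.

(ii) Let $G$ be arbitrary. If $G^2h=0$, then (3.2) applied to $h-Gh/t$ gives $\|Gh\|\le t\|h\|$ for all $t>0$, so $Gh=0$. Therefore $X=\ker G\oplus\operatorname{ran}G$, and the restriction $G_1$ of $G$ to $\operatorname{ran}G$ is invertible and coaccretive.

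Let $h_0\in\ker G$ and $h_1\in\operatorname{ran}G$. Apply (3.2) to $h_0+tG_1^{-1}h_1$, divide by $t$ and let $t\to0$. This gives $\|h_1\|\le\|h_0+h_1\|$. So the projection onto $\operatorname{ran}G$ has norm at most $1$, and $\pi_2(G)\le\pi_2(G_1)$. Since $\operatorname{tr}G=\operatorname{tr}G_1$ and $\det(I+G)=\det(I+G_1)$, part (i) applies. $\square$

We also need a bound for mappings which are not coaccretive.

**Lemma 3.1** *If $\pi_2(B)\le1/3$ and $\operatorname{tr}B\ge-1/12$, then $\det(I+B)\ge e^{-1/6}$.*

**Proof.** By (3.1), $\|B\|<1$ and $|\operatorname{tr}B^m|\le3^{-m}$ for $m\ge2$. Hence
$$\ln\det(I+B)=\sum_{m\ge1}\frac{(-1)^{m-1}}m\operatorname{tr}B^m\ge-\frac1{12}-\frac12\sum_{m\ge2}3^{-m}=-\frac16.\qquad\square$$

## 4 Well-posedness and conditioning

Following [10], the problem with datum $y$ is *Tikhonov well-posed* if it has a unique solution $\bar x(y)$, and $x_j\to\bar x(y)$ whenever $(x_j,y_j)\in T$ and $y_j\to y$.

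**Proposition 4.1** (i) *For almost every $y$ in the range of $T$, the problem is Tikhonov well-posed, and there is a unique linear mapping $G(y)$ such that*
$$x'-\bar x(y)=G(y)(y'-y)+o(\|y'-y\|)\qquad\text{for }(x',y')\in T,\ y'\to y .$$
*This mapping is coaccretive.*

(ii) *Let $s>0$, and let $g,\tilde g$ be nonnegative Borel functions with $g(y)\le\tilde g(y+su)$ for all $y\in X$, $u\in C$. Then*
$$\int_{T(C)}\pi_2(G(y))\,g(y)\,dy\le\frac1s\int_X\tilde g(z)\,dz .$$

**Proof.** (i) Fix $s>0$ and put $N:=I-sM_s$. By (2.1), $z\mapsto(M_s(z),N(z))$ is a bijection of $X$ onto $T$, with inverse $(x,y)\mapsto y+sx$. Let $Z$ be the set of points where $N$ has an invertible derivative. Since $N$ is Lipschitz, $N(X\setminus Z)$ is a null set.

Let $(x,y)\in T$ with $y\notin N(X\setminus Z)$, so that $z:=y+sx\in Z$. As $DN(z)$ is invertible, there are $c,\rho>0$ such that
$$\|x'-x\|\le c\|y'-y\|\qquad\text{if }(x',y')\in T,\ \|x'-x\|\le\rho,\ \|y'-y\|\le\rho.\tag{4.1}$$

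Now let $(x',y')\in T$ with $\|x'-x\|>\rho$. Let $u$ be the point of the segment $[x,x']$ at distance $\rho$ from $x$, and set
$$r:=\min\{1/2,\,1/(4c)\},\qquad\tilde x:=M_r(y+ru),\qquad\tilde y:=y+r(u-\tilde x).$$
Then $(\tilde x,\tilde y)\in T$. By (2.1), $\|\tilde x-x\|\le\rho$, hence $\|\tilde y-y\|\le2r\rho$, and (4.1) gives $\|\tilde x-x\|\le\rho/2$. By (2.1) again,
$$\|\tilde x-x'\|\le\|x'-x\|-\rho+\|y'-y\|/r .$$
The triangle inequality now yields $\|y'-y\|\ge r\rho/2$. Together with (4.1), this shows that
$$\|y'-y\|\ge\min\{\|x'-x\|/c,\ r\rho/2\}\qquad\forall(x',y')\in T.$$
So the problem is Tikhonov well-posed.

In particular $y'\to y$ forces $y'+sx'\to z$, and the expansion holds with $G(y):=DM_s(z)\,DN(z)^{-1}$. Consider the points of $T$ with parameters $z+\tau h$, $\tau\to0$. Since the vectors $DN(z)h$ fill $X$, the expansion determines $G(y)$, and the accretivity of $T$ gives (3.2) for $G(y)$.

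(ii) We have $I+sG(y)=DN(z)^{-1}$. The area formula for $N$ on $\{z\in Z;\ M_s(z)\in C\}$ gives
$$\int_{T(C)}\det(I+sG(y))\,\tilde g(y+s\bar x(y))\,dy\le\int_X\tilde g(z)\,dz .$$
By Proposition 3.1 applied to $sG(y)$, the integrand on the left is at least $s\,\pi_2(G(y))\,g(y)$. $\square$

The number $\kappa(y):=\|G(y)\|$ is the *local condition number*: it is the upper limit of $\|x'-\bar x(y)\|/\|y'-y\|$ as $y'\to y$ with $(x',y')\in T$. Taking $g=p$, $\tilde g=\tilde p$ and $s=1/w$, we get the following.

**Theorem 4.1** *In every finite-dimensional normed space,*
$$\int_{T(C)}\kappa(y)\,p(y)\,dy\le\int_{T(C)}\pi_2(G(y))\,p(y)\,dy\le ew .$$

## 5 Iteration and regularization

Theorem 4.1 gives no information on the size of the neighbourhood where $\kappa(y)$ is relevant, so by itself it bounds no number of iterations. We now obtain an estimate valid from the first step. Consider iterated Tikhonov regularization, that is, the proximal method with steps $1/r_k$:
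$$x_0(y):=x_0,\qquad x_k(y):=M_{r_k}\big(y+r_kx_{k-1}(y)\big),\quad k=1,2,\dots$$
If $r_{k+1}\le r_k/4$ for all $k$, then by induction
$$\|x_k(y)-x_k(y')\|\le\sum_{j\le k}\frac1{r_j}\,\|y-y'\|\le\frac4{3r_k}\|y-y'\|.\tag{5.1}$$

**Theorem 5.1** *Let $E$ be a Borel set of confined data. Let $\{r_k\}$ and $\{t_k\}$ be finite or infinite sequences with $0<r_{k+1}\le r_k/4$ and $0<t_k\le1$. There is a Borel set $E'\subset E$ with*
$$\operatorname{Prob}(Y\in E')\le23\,w\sum_k\frac{r_k}{t_k}$$
*such that, for every $y\in E\setminus E'$, the problem has a unique solution $\bar x(y)$ and*
$$\|x_k(y)-\bar x(y)\|\le t_k\,\|x_{k-1}(y)-\bar x(y)\|\qquad\text{for all }k.\tag{5.2}$$

By Proposition 4.1, the derivative of $r_kM_{r_k}$ is small at most points. The difficulty is that the iteration chooses where this mapping is evaluated, and could favour the exceptional points. We show that its choices compress volume by a bounded factor only. This is the step which needs $\pi_2$ rather than the operator norm.

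**Proof.** We may suppose $r_1\le1/(2w)$, since otherwise the bound exceeds $1$. In steps 1 to 4 we also suppose that $M:=T^{-1}$ is a Lipschitz mapping defined on $X$, with $M(y)\in C_y$ for $y\in E$.

*Step 1: the mean derivative.* Put
$$p_1(z):=\sup_{u\in C/(2w)}p(z+u),\qquad L_k(z):=r_k\,DM_{r_k}(z).$$
Wherever it exists, $L_k(z)$ is coaccretive, so $\operatorname{tr}L_k(z)\ge0$. Since $C$ is convex and symmetric,
$$p(z)\le p_1(z+u),\qquad p_1(z)\le\tilde p(z+u)\qquad\forall z\in X,\ \forall u\in C/(2w).$$
Apply Proposition 4.1 (ii) to the operator $T+r_kI$, with $g=p_1$, $\tilde g=\tilde p$ and $s=1/(2w)$. We get
$$\int_{\{z;\ M_{r_k}(z)\in C\}}\pi_2(L_k(z))\,p_1(z)\,dz\le2e\,w\,r_k.\tag{5.3}$$

*Step 2: injectivity.* For $\tau\in[0,1]$ define the Lipschitz mapping
$$F_{k,\tau}(y):=y+r_k\big((1-\tau)x_{k-1}(y)+\tau M(y)\big).$$
Let $h:=y-y'$ and $v:=\tau r_k(M(y)-M(y'))$. Coaccretivity gives $\|v\|\le\|h+v\|$, hence $\|h\|\le2\|h+v\|$. By (5.1), $r_kx_{k-1}$ is $1/3$-Lipschitz. Therefore
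$$\|F_{k,\tau}(y)-F_{k,\tau}(y')\|\ge\tfrac16\|y-y'\| .$$
So $F_{k,\tau}$ is injective, and the preimage of a null set is null.

*Step 3: the Jacobian.* Let $B_k(y):=r_kDx_{k-1}(y)$. Then $B_1=0$ and $\|B_k\|\le1/3$. Since $x_k=M_{r_k}\circ F_{k,0}$, step 2 justifies the chain rule almost everywhere:
$$B_{k+1}(y)=\frac{r_{k+1}}{r_k}\,L_k(F_{k,0}(y))\,\big(I+B_k(y)\big).\tag{5.4}$$
Remove from $E$ the null set where one of these derivatives, or $DM$, does not exist. Define
$$E_1:=\{y\in E;\ r_1\pi_2(DM(y))\le1/3\},\qquad E_{k+1}:=\{y\in E_k;\ \pi_2(L_k(F_{k,0}(y)))\le1\}.$$
We claim that
$$\pi_2(B_k)\le\tfrac13\quad\text{and}\quad\operatorname{tr}B_k\ge-\tfrac1{12}\qquad\text{on }E_k.\tag{5.5}$$
This is clear for $k=1$. If it holds for $k$, then on $E_{k+1}$, by (5.4) and (3.1),
$$\pi_2(B_{k+1})\le\frac14\cdot\frac43,\qquad\operatorname{tr}B_{k+1}=\frac{r_{k+1}}{r_k}\big(\operatorname{tr}L_k+\operatorname{tr}(L_kB_k)\big)\ge-\frac14\cdot\frac13 ,$$
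which proves the claim.

On $E_1$ the coaccretive linear mapping $r_kDM(y)$ also satisfies the two inequalities in (5.5). So does the convex combination $(1-\tau)B_k+\tau r_kDM$ on $E_k$. Lemma 3.1 gives
$$\det DF_{k,\tau}(y)\ge e^{-1/6}\qquad\forall y\in E_k,\ \forall\tau\in[0,1].$$

*Step 4: the probabilities.* For $y\in E$, the points $x_{k-1}(y)$ and $M(y)$ belong to $C_y$. Hence $F_{k,\tau}(y)\in y+r_kC_y$, which implies
$$M_{r_k}(F_{k,\tau}(y))\in C\qquad\text{and}\qquad p(y)\le p_1(F_{k,\tau}(y)).$$
Make the change of variable $z=F_{k,\tau}(y)$. Steps 2 and 3 and (5.3) give, for every $\tau$,
$$\int_{E_k}\pi_2\big(L_k(F_{k,\tau}(y))\big)\,p(y)\,dy\le2e^{7/6}wr_k\le7wr_k.\tag{5.6}$$

We have $x_k(y)=M_{r_k}(F_{k,0}(y))$ and, by (2.1), $M(y)=M_{r_k}(F_{k,1}(y))$. By step 2 and Fubini's theorem, for almost every $y$ the mapping $M_{r_k}$ is differentiable at $F_{k,\tau}(y)$ for almost every $\tau$. For such $y$,
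$$\|x_k(y)-M(y)\|\le\|x_{k-1}(y)-M(y)\|\int_0^1\big\|L_k(F_{k,\tau}(y))\big\|\,d\tau .$$

We now apply Markov's inequality three times.

- By (5.6) integrated in $\tau$, the $k$-th inequality (5.2) fails on a subset of $E_k$ of probability at most $7wr_k/t_k$.
- By (5.6) with $\tau=0$, the set $E_k\setminus E_{k+1}$ has probability at most $7wr_k$.
- By Theorem 4.1, the set $E\setminus E_1$ has probability at most $3ewr_1\le9wr_1$.

Since $t_k\le1$, these bounds add up to at most $23w\sum_kr_k/t_k$.

*Step 5: the general case.* For $\epsilon>0$ let $T^\epsilon:=T+\epsilon(I-x_0)$. This operator is m-accretive. Its inverse $M^\epsilon(y)=M_\epsilon(y+\epsilon x_0)$ is Lipschitz, and $M^\epsilon(y)\in C_y$ for $y\in E$. Moreover
$$(T^\epsilon+rI)^{-1}(y+ru)=M_{r+\epsilon}(y+\epsilon x_0+ru),$$
so the data in $E$ are confined for $T^\epsilon$, with the same sets $C_y$. Steps 1 to 4 provide exceptional sets $E'_\epsilon$.

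As $\epsilon\to0$, each iterate for $T^\epsilon$ tends to the corresponding iterate for $T$. For $y\in E$, the points $M^\epsilon(y)$ stay in $C$, and their cluster points are solutions because $T$ is closed. So a solution exists, and $M^\epsilon(y)\to\bar x(y)$ if it is unique.

Let $E'$ be the union of $\liminf_mE'_{1/m}$ and of a Borel null subset of $E$ outside which the solution is unique (Proposition 4.1). Fatou's lemma gives the required bound for $E'$. For $y\in E\setminus E'$, the inequalities (5.2) hold for $T^{1/m}$ along a subsequence, and they pass to the limit. $\square$

The estimate of the introduction corresponds to $r_k=4^{-k}/K$ and $t_k=k^24^{-k}$, since $23\pi^2/6<38$. With a single step we get a rate for ordinary Tikhonov regularization: for confined data, the relative error exceeds $t\in(0,1]$ with probability at most $23wr/t$.

**Remark 5.1** *The order $w$ is optimal in Theorems 4.1 and 5.1, in every dimension.* Take $X=\ell_\infty^n$, $C=R\mathbb B$, $Y$ uniform on $(-\sigma,\sigma)^n$ and $w=nR/\sigma$. Let $T$ be the sum of $I/w$ and of the normal cone operator of the cube $C$. The coordinates of $\bar x(y)$ are the numbers $wy^i$ truncated to $[-R,R]$. With probability $1-(1-1/n)^n\ge1-1/e$, some coordinate satisfies $|Y^i|<\sigma/n$. In that event $\kappa(Y)=w$, and the $k$-th step multiplies the error in that coordinate by exactly $wr_k/(1+wr_k)$.

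## 6 Inexact data and inexact iteration

Let $0<\delta<1$, and put
$$K:=\frac{23w}\delta,\qquad r_k:=\frac{4^{-k}}K,\qquad\Omega(t):=4^{\sqrt{2\log_2t}}\quad(t\ge1).$$
The function $\Omega$ grows more slowly than any positive power of $t$.

In the next statement the exact datum is random, but the error made on it is arbitrary and may depend on it.

**Corollary 6.1** *Let $E$ be a Borel set of confined data, each having a solution within distance $R$ of $x_0$. There is a Borel set $\Gamma\subset E$, with $\operatorname{Prob}(Y\in E\setminus\Gamma)\le\delta$, such that every $y\in\Gamma$ has a unique solution and the following holds.*

(i) $\|x_k(y)-\bar x(y)\|\le R\,2^{-k(k+1)/2}$ *for all $k$.*

(ii) *Let $0<\eta\le R/K$ and $k:=\big\lceil\sqrt{2\log_2(R/(K\eta))}\,\big\rceil$. For every $y'\in X$ with $\|y'-y\|\le\eta$,*
$$\|x_k(y')-\bar x(y)\|\le7K\eta\ \Omega\Big(\frac R{K\eta}\Big).$$

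(iii) *If in addition $y'\in\Gamma$, then $\|\bar x(y')-\bar x(y)\|\le8K\eta\,\Omega(R/(K\eta))$.*

**Proof.** Theorem 5.1 with $t_k=2^{-k}$ gives (i). For the index $k$ of (ii), the bound in (i) is at most $K\eta$, and $4^k\le4\,\Omega(R/(K\eta))$. By (5.1),
$$\|x_k(y')-x_k(y)\|\le\tfrac43K4^k\eta\le\tfrac{16}3K\eta\,\Omega\big(R/(K\eta)\big).$$
The triangle inequality gives (ii) and (iii). $\square$

Thus, with high probability and without any source condition, the method attains the rate $\eta^{1-o(1)}$.

For a fixed-point problem, $M_r(y+ru)$ is the fixed point of the contraction
$$x\mapsto\frac{P(x)+y+ru}{1+r},\tag{6.1}$$
which is the regularized mapping of [10, Remark 6.1]. The method can therefore be run with evaluations of $P$ alone. Given $0<\varepsilon\le R$, put
$$k:=\Big\lceil\sqrt{2\log_2(2R/\varepsilon)}\Big\rceil,\qquad\ell:=\ln(4kR/\varepsilon),\qquad\hat x_0:=0 .$$
For $j=1,\dots,k$, obtain $\hat x_j$ from $\hat x_{j-1}$ by $\lceil(1+1/r_j)\ell\rceil$ applications of (6.1), with $u=\hat x_{j-1}$ and $r=r_j$.

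**Corollary 6.2** *Let $P$ be nonexpansive on an $n$-dimensional normed space, let $Y$ be uniform on a ball of radius $\sigma$, and take $K=46nR/(\sigma\delta)$. The following holds with probability at least $1-\delta$. If $P+Y$ has a fixed point $\bar x$ with $\|\bar x\|\le R$, then it has no other, and for every $\varepsilon\in(0,R]$ we have $\|\hat x_k-\bar x\|\le\varepsilon$. The number of evaluations of $P$ is at most*
$$6\Big(1+\frac{46\,nR}{\sigma\delta}\Big)\,\Omega\Big(\frac{2R}\varepsilon\Big)\,\ell .$$

**Proof.** We use case (b) of section 2, with $E=T(R\mathbb B)$ and $w=2nR/\sigma$. By Corollary 6.1 (i), $\|x_k-\bar x\|\le\varepsilon/2$.

All computed points and all regularized solutions lie in $\bar x+R\mathbb B$. The mapping (6.1) has Lipschitz constant $1/(1+r)\le e^{-r/(1+r)}$. Hence
$$\|\hat x_j-M_{r_j}(y+r_j\hat x_{j-1})\|\le2Re^{-\ell}=\frac\varepsilon{2k}.$$
The regularized solution is nonexpansive in the centre, so these errors add up to $\|\hat x_k-x_k\|\le\varepsilon/2$.

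Since $\ell\ge1$, the number of evaluations is at most $(2k+\frac43K4^k)\ell$. It remains to use $2k\le4^k/2$ and $4^k\le4\,\Omega(2R/\varepsilon)$. $\square$

This bound is linear in $nR/\sigma$ and subpolynomial in $1/\varepsilon$, and $\varepsilon$ measures the distance to the fixed point rather than the residual.

For example, the Shapley operator of a finite-state zero-sum stochastic game is nonexpansive modulo constants for the span seminorm. Its fixed points are the bias vectors, and $y$ is a payment attached to the states ([9]). Corollary 6.2 applies whatever the action sets are. It gives a polynomial bound only when the span $R$ of the bias is polynomially bounded.

## 7 Infinite dimension

Let now $X$ be a real Banach space with a Schauder basis $\{b_i\}$ whose partial sum projections $\Pi_m$ have norm one. The spaces $c_0$, $C[0,1]$, $\ell_q$ and $L^q[0,1]$, $1\le q<\infty$, have such bases. Let $\sigma_i>0$ and, for $x=\sum_ix^ib_i$, put $|x|_\sigma:=\sum_i|x^i|/\sigma_i$. Let
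$$Y:=y_0+\sum_i\sigma_i\xi_ib_i,$$
where $y_0\in X$ and the $\xi_i$ are independent with density $\frac12e^{-|t|}$. We assume that the series converges almost surely.

**Theorem 7.1** *Let $T$ be m-accretive on $X$, and put $\eta_m:=\sup_{x\in\operatorname{dom}T}\|x-\Pi_mx\|$. Assume that*
$$\sup_{x\in\operatorname{dom}T}|x|_\sigma\le w\qquad\text{and}\qquad m\,\eta_m\to0 .$$
*Then the problem $Y\in T(x)$ is almost surely Tikhonov well-posed. For $x_0\in\operatorname{dom}T$ and $\{r_k\},\{t_k\}$ as in Theorem 5.1, the inequalities (5.2) hold with probability at least $1-23w\sum_kr_k/t_k$.*

**Proof.** Replacing $T$ by $T-y_0$, we suppose $y_0=0$. The assumptions make $\operatorname{dom}T$ relatively compact. Choose $s_m>0$ with $m/s_m\to0$ and $s_m\eta_m\to0$. The resolvent $J_m:=(I+T/s_m)^{-1}$ is nonexpansive and takes its values in $\operatorname{dom}T$. Hence
$$T_m:=s_m(I-\Pi_mJ_m)$$
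is m-accretive on $X_m:=\Pi_mX$.

*Confinement.* Fix $w'>w$ and let $C_m:=\{x\in X_m;\ |x|_\sigma\le w'\}$. This set has width at most $w'$ relative to $\Pi_mY$. Let $u\in C_m$, and let $y\in X_m$ satisfy $|y|_\sigma\le(w'-w)s_m$. The point $x=(T_m+rI)^{-1}(y+ru)$ satisfies
$$(r+s_m)\,x=ru+s_m\big(\Pi_mJ_mx+y/s_m\big),$$
so it belongs to $C_m$. Since $\mathbb E|\Pi_mY|_\sigma=m=o(s_m)$, the datum $\Pi_mY$ is confined, for the starting point $\Pi_mx_0$, with probability tending to $1$.

*Convergence of the iterates.* Let $(x,v)\in T$ and $\tilde x_m:=\Pi_m(x+v/s_m)$. Since $J_m(x+v/s_m)=x$, we have
$$\|J_m\tilde x_m-x\|\le\eta_m+\|v-\Pi_mv\|/s_m .$$
Thus $\tilde x_m\to x$ and $T_m\tilde x_m=\Pi_mv+s_m\Pi_m(x-J_m\tilde x_m)\to v$. The mappings $(T_m+rI)^{-1}$ are $1/r$-Lipschitz. Taking $x=M_r(z)$ and $v=z-rx$, we deduce that $(T_m+rI)^{-1}z_m\to M_r(z)$ whenever $z_m\in X_m$ tends to $z$. By induction, the $k$-th iterate for $T_m$, with datum $\Pi_my$ and starting point $\Pi_mx_0$, tends to $x_k(y)$.

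*Convergence of the solutions.* Suppose $T_m\bar x_m=\Pi_my$, and let $a_m:=J_m\bar x_m$. Then
$$T(a_m)\ni s_m(\bar x_m-a_m)=\Pi_my+s_m(\Pi_ma_m-a_m)\to y .$$
Since $\operatorname{dom}T$ is relatively compact and $T$ is closed, every subsequence of $\{\bar x_m\}$ has a further subsequence converging to a solution of $y\in T(x)$.

*The estimate.* Put $S:=\sum_kr_k/t_k$. By Theorem 5.1, with probability at least $1-23w'S-o(1)$, the problem for $T_m$ and $\Pi_mY$ has a unique solution and (5.2) holds for it. With probability at least $1-23w'S$ this happens for infinitely many $m$. Passing to the limit, we obtain (5.2) for $T$ and some solution. The set of data having this last property is closed, by compactness, and does not depend on $w'$. So we may let $w'\to w$.

*Uniqueness.* Let $c,c'$ belong to a countable dense subset of $\operatorname{dom}T$. Let $A(c,c')$ be the set of data having solutions $x,x'$ with
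$$\|c-x\|+\|c'-x'\|<\|x-x'\|.$$
Every datum with two solutions lies in one of these sets. The iterates started at $c$ stay within $\|c-x\|$ of $x$, and likewise for $c'$. So on $A(c,c')$ the two sequences cannot have a common limit.

Now apply the preceding argument to both starting points at once, with $r_k=4^{-k}/K$ and $t_k=2^{-k}$. The unique solution $\bar x_m$ does not depend on the starting point. Hence the two sequences have a common limit with probability at least $1-46w'/K$. As $K$ is arbitrary, $A(c,c')$ is a null set.

Finally, by compactness and closedness, a solution always exists as a cluster point of $M_r(y)$ when $r\to0$. For the same reasons, uniqueness implies Tikhonov well-posedness. $\square$

The proof of Corollary 6.1 uses only (5.1) and (5.2). So that corollary holds in the setting of Theorem 7.1, with $E=X$ and $R=\operatorname{diam}\operatorname{dom}T$.

**Corollary 7.1** *Let $X$ be $c_0$ or $\ell_q$, $1\le q<\infty$, with its usual basis, and let $\{\sigma_i\}$ be nonincreasing and summable. Let $\alpha_i\ge0$ satisfy $\sum_i\alpha_i/\sigma_i\le w$, and let $\Theta$ truncate the $i$-th coordinate to $[-\alpha_i,\alpha_i]$ for each $i$. Then, for every nonexpansive $P:X\to X$, the conclusions of Theorem 7.1 hold for the obstacle problem*
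$$x=\Theta(P(x)+Y),$$
*whose regularized solution with centre $u$ is the fixed point of $x\mapsto\Theta\big((P(x)+Y+ru)/(1+r)\big)$.*

**Proof.** Put $T(x):=x-P(x)+\{v\in X;\ \Theta(x+v)=x\}$. The last set is a cone or is empty. So, for $r\ge0$, the inclusion $z\in T(x)+rx$ means
$$x=\Theta\big((P(x)+z)/(1+r)\big).$$
Since $\Theta$ is nonexpansive, for $r>0$ this equation has a unique solution, which is $1/r$-Lipschitz in $z$. Thus $T$ is m-accretive. On its domain $|x|_\sigma\le w$, and $\eta_m\le\sum_{i>m}\alpha_i\le w\sigma_{m+1}=o(1/m)$. The series defining $Y$ converges absolutely almost surely. $\square$

**Remark 7.1** Two questions are not settled here. The first is whether, in every norm, a typical problem satisfies a *global* linear error bound with a constant of order $w$. Theorem 4.1 gives such a bound infinitesimally, and Corollary 6.1 (iii) gives it between typical data up to the factor $\Omega$. The second is whether Theorem 5.1 has an analogue with constant $r_k$, which would replace $\Omega$ by a logarithm. Our proof needs the geometric decrease to obtain the injectivity in step 2.
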